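# Iterative Refinement of Holomorphic Systems in Working Precision without Assumptions on the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a square holomorphic system $F(v)=0$ in $\mathbb C^n$, scaled so that $\|F\|\le1$, and a starting point with residual at most $R$. We assume that the component of the level set $\{\|F\|<2R\}$ containing this point has diameter at most $D$ and lies at distance at least $1$ from the boundary of the domain. Let $\delta$ bound the errors made in evaluating $F$ and in rounding its argument. We give a randomized Newton-type method, run entirely in working precision, that reduces the residual to $\delta$ times a polynomial in $n$, $D$, and $\log(1/\delta)$. Its expected cost is polynomial in the same quantities. Neither bound depends on the conditioning, multiplicity, or number of the zeros. We apply the result to singular zeros, nonlinear eigenvalue problems, and square systems of homogeneous polynomials. The computed solutions are complex, and the polynomials in the bounds have high degree.

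**Key words.** Newton's method, iterative refinement, limiting residual, backward error, singular Jacobian, plurisubharmonic function, randomized algorithm

**AMS subject classifications.** 65H10, 65G50, 65Y20, 32U05

## 1. Introduction

For linear systems that are not too ill conditioned, iterative refinement in working precision produces a small backward error [13], [22]. Tisseur [24] asked how accurately the residual of a nonlinear system must be evaluated to obtain the same effect. Suppose that the residual is computed with error $\psi$ and that the unit roundoff is $u$. She showed that Newton's method reduces $\|F(v)\|$ to about

$$\psi+u\|J\|\|v\|, \tag{1.1}$$

where $J$ is the Jacobian [24, Cor. 2.5].

No condition number appears in (1.1), but the hypotheses depend heavily on one. For a well scaled problem they require a zero $v_*$ with nonsingular Jacobian $J_*$, a starting point within about $1/\|J_*^{-1}\|$ of $v_*$, and $\psi\|J_*^{-1}\|^2\lesssim1$.

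We show that for holomorphic systems these hypotheses can all be replaced by one on the level set: the component of a level set of $\|F\|$ containing the starting point should be bounded and stay away from the boundary of the domain. A Newton-type method then reaches (1.1), with $\|J\|$ replaced by its Cauchy bound, to within a polynomial factor and in expected polynomial time. The Jacobian may be singular at the starting point, at the zeros, and in between. We know of no earlier polynomial bound under this hypothesis, even in exact arithmetic. Holomorphy matters here. A real system with a bounded level set need not have a zero, and black-box computation of real Brouwer fixed points takes exponential time [11].

Rounding errors in Newton's method were studied by Woźniakowski [25] and by Dennis and Walker [8], and mixed precision variants by Kelley [14] and by Brisebarre et al. [4]. Local methods for singular zeros include deflation [17] and Zeng's rank-$r$ iteration [26], both of which use rank information. Path trackers respond to ill conditioning by raising the precision [2], [23]. Global Newton methods were studied by Hirsch and Smale [12]. For univariate polynomials, Kim, Martens, and Sutherland [15] obtained step counts that depend only logarithmically on the position of the critical values. For polynomial systems, the published polynomial bounds known to us are average-case or smoothed [3], [5], [6], [16]. The worst-case problem is described as open in [1].

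Our method has two ingredients. The first is a truncated series for a local inverse, an old device whose complexity for univariate polynomials was analyzed by Shub and Smale [20]. We add a damping term, as in the Levenberg–Marquardt method, and observe that computing the series one coefficient at a time is backward stable. The second is a random move along the computed curve whenever the residual fails to decrease. Such moves form an analytic martingale [9]. We construct a bounded plurisubharmonic function that increases on average until a decrease of the residual becomes possible. The link between analytic discs and bounded plurisubharmonic functions with large Hessian is familiar from the work of Sibony [21] and Catlin [7].

Section 2 describes the method and states the main result, which is proved in section 3. Section 4 contains applications.

## 2. A Newton-type method in floating point arithmetic

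### 2.1. Basics and notation

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The $j$th unit vector is $e_j$, and $[s^k]g$ is the $k$th Taylor coefficient of $g(s)$ at $0$. Constants in $O(\cdot)$ are absolute.

We use the standard model, in which each arithmetic operation and square root has relative error at most $u$, without overflow or underflow. Errors are otherwise arbitrary. They may depend measurably on the computation so far, but not on random numbers that have yet to be drawn. Random numbers and roots of unity are used after rounding to working precision.

Let $\Omega\subset\mathbb C^n$ be open and $\mathcal K\subset\Omega$. We make three assumptions.

- **(A1)** $F:\Omega\to\mathbb C^n$ is holomorphic and $\|F\|\le1$ on $\Omega$.
- **(A2)** $\mathcal K$ has diameter at most $D$, and $\Omega$ contains the open unit ball about each point of $\mathcal K$.
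- **(A3)** At a floating point vector $v\in\Omega$ we can compute $\widehat F(v)$ with $\|\widehat F(v)-F(v)\|\le\psi$.

The method is given $D$ and a number $\delta$ with

$$\psi+u\Big(1+\sup_{v\in\mathcal K}\|v\|\Big)\le\delta\le\tfrac14 .$$

Put $m=\lceil\log_2(1/\delta)\rceil$, and let $N$ be the smallest power of $2$ such that

$$N\ge c_0(n+D+m).$$

Here $c_0$ is a sufficiently large absolute constant. We use its size without comment to absorb other constants into powers of $N$.

**Theorem 2.1.** *Let $v_0\in\Omega$ be a floating point vector and let $\|F(v_0)\|\le R_0$, where $0<R_0\le1$. Let $\mathcal K$ be the connected component of $\{v\in\Omega:\|F(v)\|<2R_0\}$ containing $v_0$, and assume* (A1)–(A3). *Then repeated use of Algorithm 2.5 terminates with probability one at a point $\widehat v\in\mathcal K$ satisfying*

$$\|F(\widehat v)\|\le N^{100}\delta .$$

*The expected number of arithmetic operations and evaluations of $F$ is at most $N^{63}$. All arithmetic is in precision $u$.*

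If $\|F\|\le S$ and the balls in (A2) have radius $\rho$, with $S$ and $\rho$ powers of $2$, we apply the theorem to $F(\rho v)/S$. Then $D$ bounds $\operatorname{diam}(\mathcal K)/\rho$, and the limiting residual is

$$N^{100}\Big(\psi+uS+u\,\frac S\rho\,\sup_{\mathcal K}\|v\|\Big).$$

Since $S/\rho$ is the Cauchy bound for $\|J\|$, this has the form (1.1). No method can guarantee a residual below $\psi$, because the two systems $F\pm\psi e_1$ can return identical computed values.

*Example 1.* Newton's method itself does not have this property. Take $F(v)=(\sigma v_1,\ v_2-v_1^2)^T$ with $\sigma=\psi^{3/4}$. Suppose that the only errors are in the first component of the residual and are alternately $\psi$ and $-\psi$. Then $v_1$ alternates between $\mp\psi/\sigma$, and every iterate from the second on has residual at least $4\psi^2/\sigma^2=4\psi^{1/2}$. Theorem 2.1, applied to $F/8$, covers every starting point with $\|F(v_0)\|\le\sigma/2$.

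Let $\mathcal K_a=\{w:\operatorname{dist}(w,\mathcal K)<a\}$. By Cauchy's estimate,

$$\|J\|\le4\ \text{ on }\mathcal K_{3/4},\qquad \|J\|\le2\ \text{ on }\mathcal K_{1/2}, \tag{2.1}$$

and $J$ is Lipschitz with constant $8$ on each ball of radius $1/4$ centered in $\mathcal K$.

### 2.2. The series step

From now on $\mathcal K$ is any set for which (A1)–(A3) hold. Fix $R$ with $N^{100}\delta\le R\le1$. Let $r$ be the power of $2$ with $R/2<N^{31}r\le R$, and put $\omega=N^{59}\delta$. Then

$$\omega\le r/N^9,\qquad r\le N^{-31}. \tag{2.2}$$

The damping parameter $\mu$ ranges over

$$\mathcal M=\{1,\tfrac12,\tfrac14,\dots,N^5r\},$$

a set with at most $m$ elements. With each $\mu$ we associate the length

$$\ell_\mu=N^3r/\mu\le N^{-2}.$$

We obtain Taylor coefficients from the trapezoidal rule, as in [18]. Let $v\in\mathcal K$, and let $q$ be a polynomial of degree at most $m$ with $q(0)=0$ and coefficients of norm at most $4/N^2$. Then $\|q(s)\|\le1/8$ for $|s|\le1+1/m$, so the $k$th coefficient of $F(v+q(s))$ has norm at most $(1+1/m)^{-k}$. For $k\le m$ we approximate this coefficient by

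$$\frac1{m^2}\sum_{l=1}^{m^2}\zeta^{-kl}\,\widehat F\big(v+q(\zeta^l)\big),\qquad \zeta=e^{2\pi i/m^2}. \tag{2.3}$$

The aliasing error is at most $\sum_{l\ge1}2^{-lm}\le2\delta$. The arguments are computed with error $O(m\delta)$, and the summation contributes $O(m^2u)$. By (2.1), the total error is at most $N^2\delta$. Taking $q(s)=se_j/N^2$ and $k=1$ gives the columns of an approximate Jacobian $\widehat J$, each with error at most $N^4\delta$.

Linear systems $Ax=b$ are solved by Householder QR factorization. The computed triangular factor is that of a matrix within $O(n^{5/2}u)\|A\|$ of $A$. If this factor is nonsingular, then the computed solution satisfies

$$\|A\widehat x-b\|=O(n^{5/2}u)\big(\|A\|\|\widehat x\|+\|b\|\big); \tag{2.4}$$

see [10, Thms. 19.4, 19.5, and section 3.6].

**Algorithm 2.2.** *Given $v\in\mathcal K$, $\mu\in\mathcal M$, a matrix $U$ with $\|U\|\le1$, and a vector $y$ with $\|y\|\le r/3$, this algorithm either rejects or returns a polynomial $q(s)=\sum_{k=1}^mq_ks^k$.*

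> Compute $\widehat J$ at $v$ and factor $\widehat J+\mu U$. Reject if the triangular factor is singular.
>
> Set $q^{(0)}=0$. For $k=1,\dots,m$:
>
> 1. If $k=1$, set $b_k=y$. Otherwise compute $b_k=-[s^k]F(v+q^{(k-1)}(s))$ by (2.3).
> 2. Solve $(\widehat J+\mu U)q_k=b_k$.
> 3. Reject if the computed norm of $q_k$ exceeds $3\ell_\mu$. Otherwise set $q^{(k)}=q^{(k-1)}+q_ks^k$.
>
> Return $q=q^{(m)}$.

The symbols $q_k$ always denote the computed vectors. A vector that passes the test has norm at most $4\ell_\mu$, and one of norm at most $2\ell_\mu$ passes it.

The $q_k$ may have large forward errors. However, each is computed from the stored values of its predecessors, so it compensates for their errors. The next lemma makes this precise. It also allows the base point to be moved slightly, which will absorb the errors made in updating the iterates.

**Lemma 2.3.** *Let $\|w-v\|\le N^{58}\delta$, and define*

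$$M=J(w)+\mu U,\qquad H(z)=F(w+z)-F(w)+\mu Uz .$$

*Whenever $q_k$ has been computed,*

$$H(q_1s+\dots+q_ks^k)=sy+\sum_{i=1}^k\nu_is^i \pmod{s^{k+1}},\qquad \|\nu_i\|\le\omega(1+\|q_i\|). \tag{2.5}$$

*If $q$ is returned, then for $|s|\le1/2$,*

$$\|H(q(s))-sy\|\le3\omega,\qquad \|F(w+q(s))-F(w)\|\le5N^3r. \tag{2.6}$$

*Proof.* The coefficient of $s^i$ on the left of (2.5) is

$$Mq_i+[s^i]F\big(w+q^{(i-1)}(s)\big).$$

The matrix that is factored differs from $M$ by at most $N^5\delta+8N^{58}\delta$. The second term vanishes for $i=1$. For $i\ge2$ it differs from the computed $-b_i$ by at most $N^2\delta+2N^{58}\delta$. Together with (2.4) and $\|b_i\|\le2$, this gives (2.5).

If $q$ is returned, then $\|\nu_i\|\le2\omega$ for all $i$, and $\|H(q(s))\|\le3$ for $|s|\le1$. On $|s|\le1/2$ the terms of degree greater than $m$ therefore contribute at most $3\cdot2^{-m}\le\omega$. This proves the first bound in (2.6). The second follows from $\mu\|q(s)\|\le4\mu\ell_\mu=4N^3r$. ∎

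We next give a condition under which $q$ is returned. If $J(w)+\mu U$ is nonsingular, then $H$ has a local inverse

$$H^{-1}(y)=\sum_{k\ge1}T_k(w)[y,\dots,y].$$

The symmetric tensors $T_k(w)$ depend holomorphically on $w$, and $T_1=M^{-1}$. We scale them by

$$t_k=r^kT_k/\ell_\mu,$$

suppressing the dependence on $\mu$ and $U$.

**Lemma 2.4.** *In the setting of Lemma 2.3, suppose that $\|M^{-1}\|_F\le N^3/\mu$. Suppose also that either $\mu=1$ or $\|t_k(w)\|_F\le1$ for $k=1,\dots,m$. Then Algorithm 2.2 does not reject, whatever the vector $y$ and the errors.*

*Proof.* The smallest singular value of $M$ is at least $\mu/N^3\ge N^2r>\omega$, so the triangular factor is nonsingular. Suppose that $q_1,\dots,q_{k-1}$ have passed the test. It suffices to prove

$$\|q_k\|\le\ell_\mu+\frac{\ell_\mu\omega}{r}(1+\|q_k\|), \tag{2.7}$$

since by (2.2) this implies $\|q_k\|\le2\ell_\mu$.

Assume first the bounds on the $t_k$, and put $p(s)=sy+\sum_{i<k}\nu_is^i$. Applying $H^{-1}$ to (2.5) gives

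$$q_k=M^{-1}\nu_k+[s^k]\sum_{i=1}^kT_i(w)[p(s),\dots,p(s)].$$

On $|s|=1$ we have $\|p(s)\|\le r/3+2m\omega\le r/2$. The last term therefore has norm at most $\sum_i\ell_\mu2^{-i}\le\ell_\mu$. Since $\|M^{-1}\|\le\ell_\mu/r$, we obtain (2.7).

Now let $\mu=1$. For $k=1$ we have $Mq_1-\nu_1=y$. For $k\ge2$, the vector $\nu_k-Mq_k$ is the coefficient of $s^k$ in

$$F(w+q^{(k-1)})-F(w)-J(w)q^{(k-1)},$$

so its norm is at most $4(4mN^3r)^2\le r$. In both cases (2.7) follows. ∎

### 2.3. The iteration

A *random* $U$ will mean an $n\times n$ matrix whose entries have independent real and imaginary parts, uniform on $[-1/(2n),1/(2n)]$. Thus $\|U\|\le1$.

**Algorithm 2.5.** *Given $v\in\mathcal K$ with $\|F(v)\|\le R$, this algorithm attempts to reduce the residual to $R/2$.*

> Repeat $N^{57}$ times:
>
> 1. Compute $f=\widehat F(v)$. If $\|f\|\le0.4R$, stop with success. If $\|f\|>1.9R$, stop with failure.
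> 2. Draw $\mu$ uniformly from $\mathcal M$, and draw a random $U$.
> 3. (Newton step.) Run Algorithm 2.2 with $y=-(r/4)f/\|f\|$. If it returns $q$, form $v'=v+q(N^{-4})$. If then $\|\widehat F(v')\|\le\|f\|-2r/N^5$, set $v=v'$ and skip step 4.
> 4. (Random step.) Draw $j$ uniformly from $\{1,\dots,n\}$ and run Algorithm 2.2 with $y=(r/4)e_j$. If it returns $q$, draw $s$ uniformly from the circle $|s|=1/2$ and set $v=v+q(s)$.
>
> Stop with failure.

For the applications we allow a run to be *interrupted* between iterations by any rule that depends on the past. An interruption does not count as a failure.

**Theorem 2.6.** *Assume* (A1)–(A3) *and $N^{100}\delta\le R\le1$. Suppose that Algorithm 2.5 is interrupted at the latest when an iterate lies outside $\mathcal K$. Then:*

(a) *every iterate is joined to the starting point by a path in $\Omega$ on which $\|F\|<2R$;*

(b) *on success, $\|F(v)\|\le R/2$;*

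(c) *the probability of failure is at most $1/2$.*

## 3. The limiting residual

### 3.1. A bounded potential

We begin with two elementary lemmas. The first is a standard estimate of the kind used in smoothed analysis [19].

**Lemma 3.1.** *For every fixed $A\in\mathbb C^{n\times n}$ and random $U$,*

$$\Pr\big(\|(A+U)^{-1}\|_F\le N^3\big)\ge\tfrac34,\qquad \mathbb E\log|\det(A+U)|\ge-\tfrac n2\big(1+\log(\pi n^3)\big).$$

*Proof.* Let $d$ be the distance from a column of $A+U$ to the span of some of the other columns. Condition on those columns, and choose a unit vector orthogonal to them. One of its entries has modulus at least $n^{-1/2}$, and the corresponding entry of $U$ has density at most $n^2$. Hence $\Pr(d\le a)\le\pi n^3a^2$, and integration gives $\mathbb E\log d\ge-\frac12(1+\log(\pi n^3))$.

The modulus of the determinant is a product of $n$ such distances. The row norms of the inverse are the reciprocals of $n$ such distances. Taking $a=\sqrt n/N^3$ and a union bound completes the proof. ∎

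Let $\Phi$ be a vector-valued holomorphic function with $\Phi(w)\ne0$. Define a positive semidefinite matrix $L_\Phi(w)$ by

$$\xi^*L_\Phi(w)\xi=\frac{\|(\Phi'(w)\xi)^\perp\|^2}{\|\Phi(w)\|^2},$$

where $\perp$ denotes the component orthogonal to $\Phi(w)$. This is the complex Hessian of $\log\|\Phi\|^2$. It is unchanged when $\Phi$ is multiplied by a scalar holomorphic function that is nonzero at $w$.

We write $\mathbb E_s$ for the mean over $|s|=1/2$. The next lemma is a form of the Schwarz lemma.

**Lemma 3.2.** *Let $q(s)=q_1s+\cdots$ be a polynomial such that $w+q(s)$ lies in the domain of $\Phi$ for $|s|\le1/2$, and let $\Phi(w)\ne0$. Then*

$$\mathbb E_s\log\|\Phi(w+q(s))\|^2\ge\log\|\Phi(w)\|^2+\log\big(1+\tfrac14q_1^*L_\Phi(w)q_1\big).$$

*Proof.* Put $\phi(s)=\Phi(w+q(s))$ and let $a>0$. By solving a Dirichlet problem for $\log|g|$ we obtain a zero-free holomorphic function $g$ on the disc with $|g|^2=\|\phi\|^2+a$ on its boundary. Since $\|\phi/g\|\le1$, Parseval's identity gives

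$$\|(\phi/g)(0)\|^2+\tfrac14\|(\phi/g)'(0)\|^2\le1.$$

The component of $(\phi/g)'(0)$ orthogonal to $\phi(0)$ is $\phi'(0)^\perp/g(0)$. Therefore

$$\|\phi(0)\|^2+\tfrac14\|\phi'(0)^\perp\|^2\le|g(0)|^2=\exp\mathbb E_s\log(\|\phi\|^2+a).$$

Now let $a\to0$. ∎

For given $\mu$ and $U$, put $\Delta(w)=\det(J(w)+\mu U)$ and

$$\Phi_{\mu,U,k}=\Delta^{2k-1}\,(1,\ t_k),$$

where $t_k$ is regarded as the vector of its entries. Fix a point $c\in\mathcal K$ and define

$$W(w)=\|w-c\|^2+\sum_{\mu\in\mathcal M}\sum_{k=1}^m\mathbb E_U\log\|\Phi_{\mu,U,k}(w)\|^2. \tag{3.1}$$

The function $W$ is used only in the analysis.

**Lemma 3.3.** *Each $\Phi_{\mu,U,k}$ extends holomorphically to $\Omega$. The function $W$ is finite on $\mathcal K_{1/2}$ and satisfies $\sup W-\inf W\le N^5$ there.*

*Proof.* The tensor $k!\,T_k(w)$ is the $k$th derivative of the local inverse of $x\mapsto F(x)+\mu Ux$, evaluated at the image of $w$. With $M=J(w)+\mu U$, the chain rule gives

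$$(k+1)\,T_{k+1}(w)[\,\cdot\,,\dots,\cdot\,,e_j]=T_k'(w)M^{-1}e_j. \tag{3.2}$$

Put $Q_k=\Delta^{2k-1}T_k$ and $a_j=\operatorname{adj}(M)e_j$. Then $Q_1=\operatorname{adj}(M)$ and

$$(k+1)\,Q_{k+1}[\,\cdot\,,\dots,\cdot\,,e_j]=\Delta\,Q_k'a_j-(2k-1)(\Delta'a_j)\,Q_k .$$

This recurrence defines $Q_k$ holomorphically on all of $\Omega$.

On $\mathcal K_{3/4}$ we have $\|M\|\le5$, so $|\Delta|\le5^n$ and $\|a_j\|\le5^n$. Apply Cauchy's estimate, shrinking the neighborhood by $1/(4m)$ at each step. This gives

$$\|Q_k\|_F\le(8m\sqrt n\,25^n)^k\quad\text{on }\mathcal K_{1/2},\qquad k\le m.$$

Since $r^k/\ell_\mu\le1$, each logarithm in (3.1) is at most $O(m(n+\log m))$.

In the other direction, $\log\|\Phi_{\mu,U,k}\|^2\ge(4k-2)\log|\Delta|$. Apply Lemma 3.1 to $A=J(w)/\mu$ and use $\mu\ge\delta$. Each expectation in (3.1) is then at least $-O(mn(m+\log n))$. There are at most $m^2$ of them, and the first term of $W$ is at most $(D+1)^2$. ∎

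### 3.2. Progress in one iteration

Alongside the computed iterate $v$ we follow a point $w$, initially equal to $v$. Whenever $v$ is replaced by the computed value of $v+q(s)$, we replace $w$ by the exact value of $w+q(s)$. Here we use the computed coefficients $q_k$ and the unrounded $s$. Each update changes $w-v$ by at most $N\delta$, so throughout the run

$$\|w-v\|\le N^{58}\delta .$$

Thus Lemmas 2.3 and 2.4 apply at $w$, and $w$ stays in $\mathcal K_{1/2}$. The computed residual at $v$ and its computed norm are within $\omega$ of $F(w)$ and $\|F(w)\|$, respectively. The same holds at the trial point in step 3.

Fix the history up to the start of step 2 of an iteration. For given $\mu$ and $U$, suppose that the Newton step is not taken. Let $q^j$ be the polynomial that step 4 returns when it draws $j$, and put

$$g_j=\mathbb E_sW(w+q^j(s))-W(w).$$

We set $g_j=0$ if that call is rejected. Every term of (3.1) makes a nonnegative contribution to $g_j$. For the logarithmic terms this follows from Lemma 3.2, since $\Delta(w)\ne0$ for almost every $U$. The expectations may be interchanged because the logarithms are bounded above. By Parseval's identity, the first term contributes at least $\|q^j_1\|^2/4$.

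The following lemma is the main step. Its idea is that a small Hessian of $W$ makes the series computable, while a large Hessian makes $W$ grow. We choose the damping at the transition between the two.

**Lemma 3.4.** *With probability at least $1/(2m)$ over $\mu$ and $U$, either the Newton step is taken or $\sum_jg_j\ge N^{-11}$.*

*Proof.* Write $J=J(w)$ and $L_{\mu,U,k}=L_{\Phi_{\mu,U,k}}(w)$. For a positive semidefinite matrix $L$, let

$$a_\mu(L)=r^2\operatorname{tr}\big(L(J^*J+\mu^2I)^{-1}\big).$$

Define

$$\tau(\mu)=\sum_{\mu'\in\mathcal M}\sum_{k=1}^m\mathbb E_{U'}\min\{1,\ a_\mu(L_{\mu',U',k})\},\qquad \theta=\frac1{20N^6}.$$

Then $\tau(\mu/2)\le4\tau(\mu)$. Call $U$ *good for $\mu$* if the hypotheses of Lemma 2.4 hold. For such $U$, no call of Algorithm 2.2 in this iteration is rejected. We prove two claims.

*Claim 1. If $\mu=1$ or $\tau(\mu)\le\theta$, then $U$ is good for $\mu$ with probability at least $1/2$.*

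By Lemma 3.1, the matrix $M=J+\mu U$ satisfies $\|M^{-1}\|_F\le N^3/\mu$ with probability at least $3/4$. This settles the case $\mu=1$.

If $\tau(\mu)\le\theta$, apply Markov's inequality to the terms with $\mu'=\mu$. With probability at least $3/4$ we have $a_\mu(L_{\mu,U,k})\le4\theta$ for all $k$. Suppose that both events occur. Then $\mu\|\xi\|\le N^3\|M\xi\|$ and $\|J\xi\|\le(1+N^3)\|M\xi\|$ for all $\xi$. Hence $J^*J+\mu^2I\preceq5N^6M^*M$, and

$$r^2\operatorname{tr}\big(L_{\mu,U,k}(M^*M)^{-1}\big)\le20N^6\theta=1. \tag{3.3}$$

Since $\Delta(w)\neq0$, we can compute $L_{\mu,U,k}$ from the vector $(1,t_k)$. The Cauchy–Schwarz inequality then gives

$$\xi^*L_{\mu,U,k}\,\xi\ge\frac{\|t_k'\xi\|_F^2}{(1+\|t_k\|_F^2)^2}.$$

We have $\|t_1\|_F\le1$. If $\|t_k\|_F\le1$, then (3.2) and (3.3) yield

$$(k+1)^2\|t_{k+1}\|_F^2=r^2\sum_j\|t_k'M^{-1}e_j\|_F^2\le4r^2\operatorname{tr}\big(L_{\mu,U,k}(M^*M)^{-1}\big)\le4.$$

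So $\|t_{k+1}\|_F\le1$, and Claim 1 follows by induction.

*Claim 2. If $U$ is good for $\mu$ and the Newton step is not taken, then*

$$\sum_jg_j\ge\frac{\tau(\mu)}{1024}+\frac{r^2\|M^{-1}\|_F^2}{256}. \tag{3.4}$$

By (2.5), the matrix with columns $Mq^j_1$ is within $2\sqrt n\,\omega$ of $(r/4)I$. Its singular values are therefore at least $r/8$. Also $M^*M\preceq2(J^*J+\mu^2I)$. For every positive semidefinite $L$ we obtain

$$\sum_j(q^j_1)^*Lq^j_1\ge\frac{r^2}{64}\operatorname{tr}\big(L(M^*M)^{-1}\big)\ge\frac{a_\mu(L)}{128}.$$

The first inequality with $L=I$ gives the second term of (3.4), which comes from $\|w-c\|^2$. Moreover,

$$\sum_j\log\big(1+\tfrac14(q^j_1)^*Lq^j_1\big)\ge\log\Big(1+\frac{a_\mu(L)}{512}\Big)\ge\frac{\min\{1,a_\mu(L)\}}{1024}.$$

Take $L=L_{\mu',U',k}$, average over $U'$, and sum over $\mu'$ and $k$. Lemma 3.2 then gives the first term of (3.4).

We now choose one value of $\mu$. Let $\mu_*=N^5r$ be the smallest element of $\mathcal M$.

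*Case 1: $\tau(\mu_*)>\theta$.* If $\tau(1)>\theta$, take $\mu=1$. Otherwise take $\mu\in\mathcal M$ with $\tau(\mu)\le\theta<\tau(\mu/2)$. In both situations Claim 1 applies and $\tau(\mu)>\theta/4$. For good $U$, either the Newton step is taken or $\sum_jg_j\ge\theta/4096\ge N^{-11}$.

*Case 2: $\tau(\mu_*)\le\theta$.* Take $\mu=\mu_*$, to which Claim 1 applies, and let $U$ be good. If $\|M^{-1}\|_F>1/(4\mu)$, then the second term of (3.4) exceeds $N^{-10}/4096\ge N^{-11}$.

If instead $\|M^{-1}\|_F\le1/(4\mu)$, we show that the Newton step is taken. Put $s_0=N^{-4}$. The polynomial in step 3 satisfies $\mu\|q_1\|\le r/8$ by (2.5), so

$$\mu\|q(s_0)\|\le\frac{s_0r}{8}+8\mu\ell_\mu s_0^2=s_0r\Big(\frac18+\frac8N\Big).$$

The choice of $y$ gives $\|F(w)+s_0y\|\le\|F(w)\|-s_0r/4+3\omega$. By (2.6),

$$\|F(w+q(s_0))\|\le\|F(w)\|-s_0r\Big(\frac18-\frac8N\Big)+6\omega\le\|F(w)\|-\frac r{10N^4}.$$

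In view of (2.2), the test in step 3 is passed.

In each case the chosen $\mu$ is drawn with probability at least $1/m$, and $U$ is then good with probability at least $1/2$. ∎

### 3.3. Proofs of the theorems

*Proof of Theorem 2.6.* Part (b) follows from the accuracy of the computed norm.

For (a), a move starts at a point $v\in\mathcal K$ with $\|F(v)\|\le1.9R+\omega$. Follow the arc $v+q(hs)$, $0\le h\le1$, and then the segment of length at most $N\delta$ to the computed iterate. By (2.6) with $w=v$, the residual on this path is at most

$$1.9R+\omega+5N^3r+2N\delta<2R.$$

For (c), define the nonnegative function

$$\Psi(w)=\|F(w)\|^2+N^{20}r^2\Big(\sup_{\mathcal K_{1/2}}W-W(w)\Big).$$

Consider an iteration that reaches step 2. It has $\|F(w)\|\ge0.4R-\omega\ge R/3$.

If the Newton step is taken, then $\|F(w)\|$ decreases by at least $r/N^5$. By Lemma 3.3 and $R\ge N^{31}r$, the change in $\Psi$ is at most

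$$-\frac{rR}{3N^5}+N^{25}r^2\le-N^{25}r^2.$$

In a random step, the mean value property gives $\mathbb E_sF(w+q(s))=F(w)$. By (2.6), the mean of $\|F(w)\|^2$ therefore increases by at most $25N^6r^2$. For given $\mu$ and $U$, the expected change in $\Psi$ is then at most

$$25N^6r^2-\frac{N^{20}r^2}{n}\sum_jg_j .$$

Thus the expected change is always at most $25N^6r^2$. On the event in Lemma 3.4 it is at most $25N^6r^2-N^9r^2/n$. Averaging over $\mu$ and $U$, the expected change given the past is at most

$$25N^6r^2-\frac{N^9r^2}{2mn}\le-N^6r^2 .$$

Let $T\le N^{57}$ be the number of iterations that reach step 2, and let $w_T$ be the final value of $w$. Initially $\Psi\le R^2+N^{25}r^2\le1.01R^2$. Summing the expected changes gives

$$\mathbb E\,\Psi(w_T)+N^6r^2\,\mathbb E\,T\le1.01R^2 .$$

Failure in step 1 implies $\Psi(w_T)\ge(1.8R)^2$, which has probability less than $1/3$. Since $R<2N^{31}r$, we also have $\mathbb E\,T\le5N^{56}$. The iteration limit is therefore reached with probability at most $5/N$. The two probabilities sum to at most $1/2$. ∎

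*Proof of Theorem 2.1.* Start with $v=v_0$ and $R=R_0$. While $R\ge N^{100}\delta$, run Algorithm 2.5 from $v$. After a failure, run it again from the same point. After a success, replace $v$ by the output and $R$ by $R/2$.

By Theorem 2.6(a) and the definition of $\mathcal K$, no iterate leaves $\mathcal K$, so no interruption is needed. By (b), the inequality $\|F(v)\|\le R$ is maintained, which gives the residual bound. There are at most $m$ values of $R$, and by (c) each needs at most two runs on average. One iteration uses $O((n+m)m^2)$ evaluations of $F$ and $O(n^3+n^2m^2+nm^4)$ operations, at most $N^5$ in all. The expected total is at most $2mN^{62}\le N^{63}$. ∎

## 4. Applications

In this section $C$ denotes an absolute constant, and all arithmetic is in working precision.

### 4.1. Singular and clustered zeros

**Corollary 4.1.** *Let $F$ satisfy* (A1) *and* (A3) *on the open ball of radius $2$ about $v_*$. Suppose that $\|F\|\ge\sigma>0$ on a sphere of radius at most $1$ about $v_*$. Let $v_0$ be a floating point vector inside this sphere with $\|F(v_0)\|\le\sigma/2$, and let $\delta=\psi+u(2+\|v_*\|)\le1/4$. Then a point inside the sphere with residual at most $(n+\log(1/\delta))^C\delta$ can be computed at expected cost $(n+\log(1/\delta))^C$.*

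*Proof.* Take $R_0=\sigma/2$ in Theorem 2.1. The component $\mathcal K$ cannot meet the sphere, so (A2) holds with $D=2$. ∎

Such a sphere exists about any isolated zero $v_*$. The number $\sigma$ restricts the starting point, but it enters neither the cost nor the limiting residual. The same bounds hold when the sphere encloses exponentially many zeros, or a zero of exponentially large multiplicity.

### 4.2. Generalized and nonlinear eigenvalue problems

Let $P(\lambda)$ be an $n\times n$ matrix function, holomorphic with $\|P\|\le1$ on an open set $\Omega_0\subset\mathbb C$. A scaled pencil $A-\lambda B$ on a disc is an example. The quantity

$$\eta(x,\lambda)=\|P(\lambda)x\|/\|x\|$$

is the norm of the smallest constant perturbation of $P$ for which $(x,\lambda)$ is an eigenpair. Suppose that $P(\lambda)x$ is computed with error at most $\psi\|x\|$, and that $\varepsilon=\psi+u\le1/4$.

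**Corollary 4.2.** *Let $\eta(x_0,\lambda_0)\le\eta_0$, where $0<\eta_0\le1/8$. Let $\Sigma$ be the component of the pseudospectrum $\{\lambda:\sigma_{\min}(P(\lambda))<4\eta_0\}$ containing $\lambda_0$. Suppose that $|\lambda|\le D$ on $\Sigma$ and that $\Omega_0$ contains the open unit disc about each point of $\Sigma$. Put $p=(n+D+\log(1/\varepsilon))^C$. Then a pair with*

$$\widehat\lambda\in\Sigma,\qquad \eta(\widehat x,\widehat\lambda)\le p\,\varepsilon$$

*can be computed with an expected number of at most $p$ operations and products $P(\lambda)x$.*

*Proof.* Suppose that the current pair has backward error at most $h$, where $p\varepsilon<h\le\eta_0$. Normalize its vector in floating point arithmetic to obtain $z$, and put

$$F(x,\lambda)=\frac1{16}\begin{bmatrix}P(\lambda)x\\ z^*x-1\end{bmatrix},\qquad \mathcal K=\{\|x\|\le5\}\times\Sigma,\qquad \Omega=\{\|x\|<6\}\times\Omega_0 .$$

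Assumptions (A1)–(A3) hold in dimension $n+1$, with diameter at most $10+2D$ and $\delta=O((n+D)\varepsilon)$. For large enough $C$, Theorem 2.6 applies with $R=1.1h/16$, starting from $z$ and the current $\lambda$. We interrupt the run when the computed $\|x\|$ exceeds $4.5$.

Along the paths in Theorem 2.6(a) we have $\|P(\lambda)x\|\le2.2h$ and $\|x\|\ge0.7$. Hence $\sigma_{\min}(P(\lambda))<4\eta_0$, and $\lambda$ stays in $\Sigma$.

On success, $\|P(\lambda)x\|\le0.55h$ and $\|x\|\ge0.9$. On interruption, $\|P(\lambda)x\|\le2.2h$ and $\|x\|\ge4$. Either way $\eta\le2h/3$, and one of these outcomes occurs with probability at least $1/2$. After $O(\log(1/\varepsilon))$ such reductions we have $h\le p\varepsilon$. ∎

In contrast to [24, Cor. 3.5], the eigenvalues in $\Sigma$ may be multiple, defective, or arbitrarily ill conditioned.

### 4.3. Homogeneous polynomial systems

Let $f=(f_1,\dots,f_n)$ consist of homogeneous polynomials in $z\in\mathbb C^{n+1}$, of degrees between $1$ and $d$. Scale them so that $|f_i(z)|\le1$ for $\|z\|_\infty\le1$. Suppose that $f$ is evaluated with error at most $\psi$ for $\|z\|_\infty<1+2/d$, and that $\varepsilon=\psi+u\le1/4$. Here no starting point or level set hypothesis is needed.

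**Corollary 4.3.** *Put $p=(n+d+\log(1/\varepsilon))^C$. For every such system, a vector $\widehat z$ with*

$$\|\widehat z\|_\infty\ge1,\qquad\|f(\widehat z)\|\le p\,\varepsilon$$

*can be computed with an expected number of at most $p$ operations and evaluations of $f$. It is an exact zero of a system obtained by changing one coefficient of each $f_i$ by at most $p\varepsilon$.*

*Proof.* Increase $d$ to a power of $2$, and let $S$ be the power of $2$ in $[16\sqrt n,32\sqrt n)$. We complete $f$ to a square system that has no zero:

$$F(v)=\begin{bmatrix}f(v/d)/S\\ R\end{bmatrix},\qquad \mathcal K=\{\|v\|_\infty\le d+1\},\qquad\Omega=\{\|v\|_\infty<d+2\}.$$

Take $D=2(d+1)\sqrt{n+1}$, an admissible power of two $\delta=O(d\sqrt n\,\varepsilon)$, and $R=N^{100}\delta$. We may assume $R\le1/2$, since otherwise any coordinate vector satisfies the conclusion. On $\Omega$ we have $|f_i(v/d)|\le e^2<8$, so (A1)–(A3) hold.

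Run Algorithm 2.5 from $v=0$, where $\|F\|=R$. Interrupt it when the computed $\|v\|_\infty$ exceeds $d+1/2$. Success is impossible because $\|F\|\ge R$ everywhere. By Theorem 2.6(c), the run is therefore interrupted with probability at least $1/2$, and we repeat it until this happens. Then $\widehat z=v/d$ satisfies $\|\widehat z\|_\infty\ge1$, and Theorem 2.6(a) gives $\|f(\widehat z)\|\le2SR\le p\varepsilon$.

Finally, choose $j$ with $|\widehat z_j|\ge1$ and subtract $f_i(\widehat z)(z_j/\widehat z_j)^{\deg f_i}$ from $f_i$. ∎

Suppose that each $f_i$ is given by at most $k$ monomials, with coefficients whose moduli sum to at most $1$. Ordinary evaluation then gives $\psi=O(\sqrt n\,(d+k)u)$, provided that $(d+k)u$ is small. Corollary 4.3 thus solves a worst-case, backward error form of Smale's 17th problem in randomized polynomial time and in working precision. It does not assert that $\widehat z$ is close to a zero of the unperturbed system.

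## 5. Conclusions

For a square holomorphic system, a bounded level set component that stays away from the boundary of the domain is enough for refinement in working precision. The residual can be reduced to the level of the evaluation errors, up to a polynomial factor, in expected polynomial time. The conditions on the Jacobian in the classical analysis are therefore requirements of Newton's method, and a suitable higher order randomized method does not need them.

The exponents in our bounds were chosen to keep the proof short. They make the bounds uninformative in IEEE double precision, and we report no numerical experiments. It remains open whether a practical method has similar guarantees, whether the randomization can be avoided, and whether the power of $\log(1/\delta)$ in the limiting residual can be removed.
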